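# A short proof of sign consistency and risk optimality for penalized discriminant analysis of Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Xue, Yang and Yao (2024) on penalized linear discriminant analysis for two Gaussian classes of high-dimensional functional data with a common covariance. Under their eigenvalue, irrepresentability, sample size, tuning and signal strength conditions, the estimator has a closed form and recovers the signs of the truncated discriminant direction with probability $1-O(1/\log n)$. Under the same conditions, we determine exactly when its error rate is asymptotically equivalent to that of the truncated Bayes rule. The proof uses only normal and chi-square bounds for fixed one-dimensional projections of the data. Their accompanying theorem on truncation follows from an orthogonal projection.

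## 1 Introduction

Xue et al. (2024) classify a large collection of random functions by truncating each to finitely many scores and fitting a weighted $\ell_1$-penalized discriminant. Their Theorem 1 controls the loss from truncation. Their main result, Theorem 2, gives sign consistency of the estimator and compares its error rate with the optimal one. The proofs rest on 24 auxiliary lemmas.

The closest earlier work concerns vector data. Mai et al. (2012) introduced the penalized least squares discriminant and analyzed it through entrywise covariance bounds, at the price of a stronger minimum signal condition. Kolar and Liu (2015) obtained sharp conditions, and Gaynanova and Kolar (2015) treated several classes. These two papers and Xue et al. (2024) estimate a series of functionals of an inverse Wishart matrix, using exact distribution theory such as that of Bodnar and Okhrin (2008).

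Three observations shorten the argument.

1. On the active coordinates, the sample covariance multiplied by the *population* inverse is close to the identity as an operator on $\ell_\infty$. One linear identity then gives the signs, with no inverse Wishart theory.
2. On each inactive coordinate, the noise in the gradient is a single conditionally normal variable. The normal equations bound its variance by a scalar already computed.
3. The error rate is governed by an angle and an intercept, and the same linear identity controls both.

The first observation uses the assumption $d^2\log d=o(n)$ of Xue et al. (2024), where $d$ is the number of active scores. We do not reprove the results of Kolar and Liu (2015) in their wider range of $d$.

Several ingredients are borrowed. The primal–dual witness method and the regression of inactive on active variables are from Wainwright (2009). The closed-form candidate is that of Kolar and Liu (2015) and Xue et al. (2024). Polarization of sample covariances is standard (Bickel and Levina, 2008), and entrywise bounds on a preconditioned covariance are familiar from the debiased lasso (Javanmard and Montanari, 2014). Comparing error rates through Mills' ratio follows Shao et al. (2011).

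Sections 2 and 3 give the notation and statements, Section 4 the proofs, and Section 5 two elementary lemmas.

## 2 Notations

The label $Y\in\{1,2\}$ has fixed probabilities $\pi_1,\pi_2>0$, and $\alpha=\log(\pi_2/\pi_1)$. Each of $p$ random functions is represented by its scores $\xi_{jk}$, $k\ge1$, in a fixed basis. Given $Y$, the scores are jointly Gaussian with a covariance $\Sigma^*$ that does not depend on $Y$. All parameters other than the named constants may depend on $n$.

Let $\omega_{jk}>0$ be the within-class variance of $\xi_{jk}$. Divide each score by $\omega_{jk}^{1/2}$ and multiply its coefficient by $\omega_{jk}^{1/2}$. This leaves the criterion (1) below, the classifiers and all signs unchanged. **We therefore take $\omega_{jk}=1$.** In the original units, $\beta_{jk}$ below stands for $\omega_{jk}^{1/2}\beta_{jk}$, and population covariances stand for correlations.

**Population quantities.** The difference of the class means is $\Sigma^*\beta^*$ with $\beta^*\in\ell_2$. For a truncation level $s$, put
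$$T^*=\{j:\beta^*_{j\cdot}\ne0\},\qquad \Delta_*^2=\beta^{*\prime}\Sigma^*\beta^*,\qquad \tau=\sum_{j\in T^*}\sum_{k>s}\beta_{jk}^{*2}.$$
The vector $x\in\mathbb R^{ps}$ of scores with $k\le s$ has class means $\mu_1,\mu_2$ and within-class covariance $\Sigma$. Write $\|u\|_\Sigma^2=u'\Sigma u$ and
$$\nu=\mu_2-\mu_1,\qquad \beta=\Sigma^{-1}\nu,\qquad \Delta=\|\beta\|_\Sigma,\qquad T=\{j:\beta_{j\cdot}\neq0\}.$$
Let $q=|T|<p$, and let $N$ be the complement of $T$. We also use $T$ and $N$ for the corresponding sets of $d=qs$ and $m=(p-q)s$ coordinates, which are indexed by $a$. Put
$$\Omega=\Sigma_{TT}^{-1},\quad \sigma=\operatorname{sgn}(\beta_T),\quad \ell=\log(d\log n),\quad L=\log(m\log n),\quad \varepsilon=(\ell/n)^{1/2}.$$
Since $\beta_N=0$, we have $\beta_T=\Omega\nu_T$ and $\nu_N=\Sigma_{NT}\Omega\nu_T$.

**The estimator.** From $n$ independent copies $(x_i,Y_i)$, form the class sizes $n_1,n_2$, the class means $\hat\mu_1,\hat\mu_2$, and the pooled covariance $S$ with divisor $n-2$. Let
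$$\hat\nu=\hat\mu_2-\hat\mu_1,\quad \kappa=\frac{n_1n_2}{n(n-2)},\quad w_a=S_{aa}^{1/2},\quad W=\operatorname{diag}(w_a:a\in T),\quad \hat\beta_T=S_{TT}^{-1}\hat\nu_T.$$
The estimator $\hat v$ minimizes
$$F(v)=\tfrac12v'(S+\kappa\hat\nu\hat\nu')v-\kappa\hat\nu'v+\lambda\sum_aw_a|v_a|.\tag{1}$$
Its discriminant set is $\hat T=\{j:\hat v_{j\cdot}\ne0\}$. A new observation $x$ is assigned to class 2 when
$$\hat v'\Big(x-\frac{\hat\mu_1+\hat\mu_2}{2}\Big)+\frac{\hat v'S\hat v}{\hat v'\hat\nu}\log\frac{n_2}{n_1}>0.\tag{2}$$
Let $R(\hat v)$ be the error rate of this rule given the sample. Define
$$\Psi(D,z)=\pi_1\Phi(-D/2+z)+\pi_2\Phi(-D/2-z).$$
The full and truncated Bayes rules have error rates $R^*=\Psi(\Delta_*,\alpha/\Delta_*)$ and $R^\circ=\Psi(\Delta,\alpha/\Delta)$.

The proofs use two further error terms,
$$A=\Omega S_{TT}-I,\qquad \eta=\tfrac12(\hat\mu_1+\hat\mu_2-\mu_1-\mu_2)_T.$$
The letter $C$ denotes constants depending only on $\pi_1$ and on $c_1,c_2$ below.

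## 3 Conditions and main results

The population conditions are as follows.

- **(A1)** The spectrum of $\Sigma^*$ lies in $[c_1,c_2]$ for constants $0<c_1\le c_2$.
- **(A2)** $\tau=o\big(\min_{j\in T^*}\sum_{k\le s}\beta_{jk}^{*2}\big)$.
- **(A3)** $\|\beta^*\|_2\to\infty$.

**Theorem 1.** *Under (A1) and (A2),*

*(i) $T^*\subseteq T$ for all large $n$.*

*If (A3) also holds, then*

*(ii) $R^*\to0$;*

*(iii) $R^*/R^\circ\to1$ if and only if $\tau\to0$.*

The conditions for the estimator are as follows.

- **(C1)** $\|\Sigma_{NT}\Omega\sigma\|_\infty\le1-\gamma$ for a constant $\gamma\in(0,1]$.
- **(C2)** $d^2\log d+d\log(p-q)=o(n)$.
- **(C3)** $K_1L/(n\lambda^2)\le\|\beta\|_2^2\le K_2L/(n\lambda^2)$, and $\|\beta\|_2\to\infty$.
- **(C4)** $\displaystyle\min_{a\in T}|\beta_a|>K_3\Big\{\Big(\frac{L}{n\lambda^2}\Big)^{1/2}\varepsilon+\frac{L}{n\lambda}\|\Omega\sigma\|_\infty\Big\}$.

**Theorem 2.** *Assume (A1) and (C1)–(C4), with constants $K_2\ge K_1>2/(c_1\gamma^2)$ and with $K_3$ sufficiently large in terms of $c_1,c_2,\pi_1,K_2$. With probability $1-O(1/\log n)$:*

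*(i) the minimizer of (1) is unique, and is given by $\hat v_N=0$ and*
$$\hat v_T=\frac{\kappa(1+\lambda\|W\hat\beta_T\|_1)}{1+\kappa\hat\nu_T'\hat\beta_T}\,\hat\beta_T-\lambda S_{TT}^{-1}W\operatorname{sgn}(\hat\beta_T);$$

*(ii) $\operatorname{sgn}(\hat v)=\operatorname{sgn}(\beta)$ and $\operatorname{sgn}(\hat\beta_T)=\sigma$.*

*Moreover:*

*(iii) $R(\hat v)\to0$ in probability, and $R(\hat v)/R^\circ\to1$ in probability if and only if*
$$\Delta^2d/n\to0\quad\text{and}\quad\lambda^2\Delta^4\big(\sigma'\Omega\sigma-\|\beta\|_1^2/\Delta^2\big)\to0.\tag{C5}$$

**Corollary 1.** *Under (A1)–(A3) and the assumptions of Theorem 2, $P(T^*\subseteq\hat T)=1-O(1/\log n)$. If also $\tau\to0$ and (C5) holds, then $R(\hat v)/R^*\to1$ in probability.*

**Remark.** We worked from the supplement of Xue et al. (2024), without access to the main text, so our labels may differ from theirs. The hypotheses are taken from its Lemmas 1, 11 and 17 and its proof of Theorem 1. We do not need the variance decay conditions of its Lemma 6, or the third term of its minimum signal condition.

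The supplement invokes, but does not display, the upper restrictions on the signal used for the two risk ratios. We therefore prove both ratio statements as equivalences, so that they cover every valid sufficient condition. By (C3), a simple sufficient condition for (C5) is $\Delta^2dL=o(n)$. For comparison, the supplement multiplies the relative errors in its bounds (45) and (48) by $\Delta^2$, which calls for $\Delta^4dL=o(n)$.

## 4 Proofs of Theorems 1–2 and Corollary 1

**Proof of Theorem 1:** Extend $\beta$ by zeros. The vector $\Sigma^*(\beta^*-\beta)$ vanishes on the coordinates with $k\le s$. Hence $\beta$ is the $\Sigma^*$-orthogonal projection of $\beta^*$ onto those coordinates. Pythagoras' theorem and comparison with the plain truncation of $\beta^*$ give
$$c_1\tau\le c_1\|\beta^*-\beta\|_2^2\le\|\beta^*-\beta\|_{\Sigma^*}^2=\Delta_*^2-\Delta^2\le c_2\tau.\tag{3}$$
If $j\in T^*\setminus T$, then $\sum_{k\le s}\beta_{jk}^{*2}\le\|\beta^*-\beta\|_2^2\le c_2\tau/c_1$. This contradicts (A2) for large $n$, proving (i).

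Under (A3) we have $\Delta_*\to\infty$, which gives (ii). By (A2) and (3), $\Delta/\Delta_*\to1$. Lemma 2 then yields $R^\circ/R^*\sim\exp\{(\Delta_*^2-\Delta^2)/8\}$, and (iii) follows from (3). $\square$

**Proof of Theorem 2:** Note that $d^2\log\log n\le\max\{d^2\log d,(\log n)^3\}$ and $L\le\log(p-q)+\ell$. Thus (A1), (C2) and (C3) imply
$$d\varepsilon\to0,\quad \frac{dL}{n}\to0,\quad \Delta\to\infty,\quad c_1K_1\frac Ln\le\lambda^2\Delta^2\le c_2K_2\frac Ln,\quad \lambda\Delta\sqrt d\to0.\tag{4}$$
By Lemma 1 and (4), there is an event $\mathcal E$ of probability $1-O(1/\log n)$ on which $\kappa\ge\pi_1\pi_2/4$ and
$$\|A\|_{\max}\le C\varepsilon,\quad \|A\beta_T\|_\infty\le C\Delta\varepsilon,\quad \|\Omega(\hat\nu-\nu)_T\|_\infty\le C\varepsilon,\quad \max_a|w_a-1|=o(d^{-1/2}).\tag{5}$$
Here $\|A\|_{\max}$ is the largest absolute entry. All $o(1)$ terms below are uniform on $\mathcal E$. Except in Step 2, only coordinates in $T$ occur, and we omit that subscript.

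*Step 1: the signs.* Work on $\mathcal E$. The operator norms of $A$ on $\ell_\infty$ and on $\ell_2$ are at most $Cd\varepsilon=o(1)$. So $S$ is invertible, and $S^{-1}=(I+A)^{-1}\Omega=\Omega+o(1)$ in spectral norm. Also $\|\hat\nu-\nu\|_2=o(1)$ and $\|\nu\|_2\le C\Delta$. It follows that
$$\hat\nu'S^{-1}\hat\nu=\{1+o(1)\}\Delta^2,\qquad \lambda|\hat\nu'S^{-1}W\sigma|\le C\lambda\Delta\sqrt d=o(1).$$
Therefore
$$\theta:=\frac{\kappa(1+\lambda\hat\nu'S^{-1}W\sigma)}{1+\kappa\hat\nu'S^{-1}\hat\nu}=\frac{1+o(1)}{\Delta^2},\qquad t:=\frac\lambda\theta=\{1+o(1)\}\lambda\Delta^2.\tag{6}$$

Our candidate minimizer $\tilde v$ is zero on $N$ and equals $\theta b$ on $T$, where
$$b=S^{-1}(\hat\nu-tW\sigma).$$
Multiplying $b-\beta$ by $\Omega S=I+A$ gives the identity on which the proof rests:
$$(I+A)(b-\beta)=\Omega(\hat\nu-\nu)-A\beta-t\,\Omega W\sigma.\tag{7}$$

By (C4), $\sigma\in\{\pm1\}^d$, so $\|\Omega\sigma\|_\infty\ge\sigma'\Omega\sigma/d\ge1/c_2$. Since $\|\Omega(W-I)\sigma\|_2=o(1)$, we get $\|\Omega W\sigma\|_\infty=\{1+o(1)\}\|\Omega\sigma\|_\infty$. Now (5)–(7) give, for large $n$,
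$$\|b-\beta\|_\infty\le C\Delta\varepsilon+2\lambda\Delta^2\|\Omega\sigma\|_\infty<\min_{a\in T}|\beta_a|.$$
The last inequality follows from $\Delta^2\le c_2K_2L/(n\lambda^2)$ and (C4) with $K_3$ large. Hence $\operatorname{sgn}(b)=\sigma$.

The same argument with $t$ replaced by $0$ gives $\operatorname{sgn}(\hat\beta)=\sigma$. In particular $\hat\nu'S^{-1}W\sigma=\|W\hat\beta\|_1$, so $\tilde v$ is the vector displayed in (i).

*Step 2: optimality.* Let $X$ be the $n\times ps$ data matrix with centered columns. Put $y_i=-n_2/n$ in class 1 and $y_i=n_1/n$ in class 2. Then
$$X'X=(n-2)(S+\kappa\hat\nu\hat\nu'),\qquad X'y=(n-2)\kappa\hat\nu,\qquad y'y=(n-2)\kappa.$$
Up to a constant, $F(v)$ is therefore $\|y-Xv\|_2^2/\{2(n-2)\}+\lambda\sum_aw_a|v_a|$.

Let $r=y-X\tilde v$ and $G=X'r/(n-2)$. The definition of $\theta$ rearranges to $\theta=\kappa(1-\hat\nu'\tilde v)$, which equals $y'r/(n-2)$. Consequently, on $\mathcal E$,
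$$G_T=\theta\hat\nu_T-S_{TT}\tilde v_T=\lambda W\sigma,\qquad \frac{\|r\|_2^2}{n-2}=\theta-\lambda\tilde v_T'W\sigma\le\theta.\tag{8}$$

For $a\in N$, put $g_a=\Omega\Sigma_{Ta}$ and $\zeta_{ia}=x_{ia}-g_a'x_{iT}$. Condition on the labels and on all the $x_{iT}$, but not on $\mathcal E$. This fixes $r$, whose entries sum to zero; set $r=0$ if $\tilde v$ is undefined. The variables $\zeta_{1a},\dots,\zeta_{na}$ are independent and normal with variance at most 1. Their mean is the same in both classes, because $\nu_a=g_a'\nu_T$. Thus $\zeta_a'r$ is centered normal with variance at most $\|r\|_2^2$, and
$$\max_{a\in N}|\zeta_a'r|\le(2L)^{1/2}\|r\|_2\tag{9}$$
fails with probability at most $2me^{-L}=2/\log n$.

Suppose that $\mathcal E$ and (9) hold. We have $c_1\|g_a\|_2^2\le g_a'\Sigma_{TT}g_a\le1$, so (C1) and (5) give $|g_a'W\sigma|\le1-\gamma+o(1)$. By (8), (6) and (4), uniformly in $a\in N$,
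$$|G_a|=\Big|\lambda g_a'W\sigma+\frac{\zeta_a'r}{n-2}\Big|\le\lambda\Big\{1-\gamma+\Big(\frac{2}{c_1K_1}\Big)^{1/2}+o(1)\Big\}<\lambda w_a.$$
Since $G'\tilde v=\lambda\sum_aw_a|\tilde v_a|$, every $v$ satisfies
$$F(v)-F(\tilde v)=\frac{\|X(v-\tilde v)\|_2^2}{2(n-2)}+\sum_a(\lambda w_a|v_a|-G_av_a)\ge0.$$
Equality forces $v_N=0$, and then $v_T=\tilde v_T$ because $S_{TT}$ is positive definite. This proves (i) and (ii).

*Step 3: the error rate.* We may work on the event just constructed. Put $\rho=\Delta(d/n)^{1/2}$ and rewrite (7) as
$$(I+A)(b-\beta+t\Omega\sigma)=-A\beta+\big\{\Omega(\hat\nu-\nu)+tA\Omega\sigma-t\Omega(W-I)\sigma\big\}.$$
By (4) and (6), $t\sqrt d=o(\Delta)$. Property 2) of Lemma 1 shows that $\|A\beta\|_2=O_p(\rho)$, and that the term in braces has norm $O_p\{(1+t\sqrt d)(d/n)^{1/2}\}=o_p(\rho)$. Hence, in Euclidean norm,
$$b=\beta-t\Omega\sigma-A\beta+o_p(\rho).\tag{10}$$
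In particular, $\|b-\beta\|_2=o_p(\Delta)$.

Rule (2) is unchanged by positive scaling of $\hat v$. So $R(\hat v)=\Psi(D,z)$, where
$$D=\frac{b'\nu}{\|b\|_\Sigma},\qquad z=\frac{h\log(n_2/n_1)-b'\eta}{\|b\|_\Sigma},\qquad h=\frac{b'Sb}{b'\hat\nu}=1-\frac{t\,b'W\sigma}{b'\hat\nu}.$$
The ratios $\|b\|_\Sigma/\Delta$, $D/\Delta$ and $b'\hat\nu/\Delta^2$ all tend to 1 in probability. Moreover $t\,b'W\sigma=o_p(\Delta^2)$, $\log(n_2/n_1)=\alpha+o_p(1)$, and $b'\eta=O_p(\rho)$ by Lemma 1. Therefore $h=1+o_p(1)$ and $z=o_p(1)$, so $R(\hat v)\to0$ in probability. Lemma 2 gives
$$\frac{R(\hat v)}{R^\circ}=\{1+o_p(1)\}\exp\Big(\frac{\Delta^2-D^2}{8}\Big)\cosh\Big(\frac{Dz-\alpha}{2}\Big).\tag{11}$$

Let $Q$ be the $\Sigma$-orthogonal projection onto the orthogonal complement of $\beta$. Since $D/\Delta$ is the cosine of the $\Sigma$-angle between $b$ and $\beta$,
$$\Delta^2-D^2=\frac{\Delta^2}{\|b\|_\Sigma^2}\|Qb\|_\Sigma^2.$$
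Also $Dz-\alpha=-\{1+o_p(1)\}b'\eta+o_p(1)$. The last two factors in (11) are both at least 1. Thus the ratio tends to 1 in probability if and only if
$$\|Qb\|_\Sigma=o_p(1)\quad\text{and}\quad b'\eta=o_p(1).\tag{12}$$

Now $\|Q\Omega\sigma\|_\Sigma^2=\sigma'\Omega\sigma-\|\beta\|_1^2/\Delta^2$. By (6), condition (C5) says that $\rho\to0$ and $t\|Q\Omega\sigma\|_\Sigma\to0$. Since $Qb=-tQ\Omega\sigma+O_p(\rho)$ and $b'\eta=O_p(\rho)$, it implies (12).

*Step 4: necessity of (C5).* This step serves only the converse in (iii). Assume (12). It suffices to show that $\rho\to0$, since (10) then gives $t\|Q\Omega\sigma\|_\Sigma\to0$. Passing to subsequences, we may assume that $d\le2$ for all $n$ or that $d\ge3$ for all $n$.

If $d\le2$, write $b'\eta=\beta'\eta+o_p(\rho)$. Given the labels, $\beta'\eta$ is centered normal with variance at least $\Delta^2/n\ge\rho^2/2$. So (12) forces $\rho\to0$.

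If $d\ge3$, choose nonrandom $\Sigma$-orthonormal vectors $u_1,\dots,u_{d-2}$ that are $\Sigma$-orthogonal to $\beta$ and $\Omega\sigma$. Given the labels and all the $\beta'x_i$, the variables $u_k'\Sigma A\beta=u_k'S\beta$ are independent $N\{0,\beta'S\beta/(n-2)\}$. Since $\beta'S\beta/\Delta^2\to1$ in probability, (10) gives
$$\|Qb\|_\Sigma\ge\rho\big\{(\chi^2_{d-2}/d)^{1/2}+o_p(1)\big\}.$$
The variable $\chi^2_{d-2}/d$ is bounded away from zero in probability, uniformly in $d\ge3$. Again (12) forces $\rho\to0$. $\square$

**Proof of Corollary 1:** Theorem 2(ii) gives $\hat T=T$ with the stated probability, and Theorem 1(i) gives $T^*\subseteq T$. The last assertion follows by combining the two risk ratios. $\square$

## 5 Auxiliary lemmas and their proofs

**Lemma 1.** *Under (A1) and (C2), the following hold.*

*1) With probability $1-O(1/\log n)$, we have $\kappa\ge\pi_1\pi_2/4$, the first three bounds in (5), and $\max_a|w_a-1|\le5\{(\ell+L)/n\}^{1/2}$.*

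*2) For nonrandom $u\in\mathbb R^d$, $\|Au\|_2=O_p\{\|u\|_2(d/n)^{1/2}\}$. The Euclidean norms of $(\hat\nu-\nu)_T$, $\eta$ and $(W-I)\sigma$ are $O_p\{(d/n)^{1/2}\}$.*

**Proof of Lemma 1:** By Chebyshev's inequality, $n_k\ge n\pi_k/2$ for $k=1,2$ with probability $1-O(1/n)$. Condition on such labels. Then $\kappa\ge\pi_1\pi_2/4$.

For fixed $u$, the pooled variance $u'Su$ is distributed as $\|u\|_\Sigma^2\chi^2_{n-2}/(n-2)$. We use the standard bound
$$P(|\chi_f^2/f-1|>\delta)\le2e^{-f\delta^2/8},\qquad0<\delta<1$$
(Wainwright, 2019, Example 2.11). If $\|u\|_\Sigma=\|v\|_\Sigma=1$, then
$$4u'(S-\Sigma)v=(u+v)'(S-\Sigma)(u+v)-(u-v)'(S-\Sigma)(u-v)$$
and $\|u+v\|_\Sigma^2+\|u-v\|_\Sigma^2=4$. By homogeneity, all fixed $u,v$ satisfy
$$P\{|u'(S-\Sigma)v|>\delta\|u\|_\Sigma\|v\|_\Sigma\}\le4e^{-(n-2)\delta^2/8}.\tag{13}$$
The same identity, with $\operatorname{var}(\chi_f^2)=2f$ and Minkowski's inequality, gives
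$$E\{u'(S-\Sigma)v\}^2\le2\|u\|_\Sigma^2\|v\|_\Sigma^2/(n-2).\tag{14}$$

Let $e_a$ denote a coordinate vector. For $a\in T$ we have $(Av)_a=(\Omega e_a)'(S-\Sigma)_{TT}v$ and $\|\Omega e_a\|_\Sigma^2=\Omega_{aa}\le1/c_1$. Apply (13) with $\delta=5\varepsilon$, with $u=\Omega e_a$, and with $v$ a coordinate vector or $\beta_T$. This gives the first two bounds in (5), with failure probability at most $4(d^2+d)e^{-2\ell}=O(1/\log n)$.

Next apply (13) with $u=v=e_a$ and $\delta=5\{(\ell+L)/n\}^{1/2}$, for all $d+m$ coordinates. Since $|w_a-1|\le|S_{aa}-1|$, the bound on the weights fails with probability at most $4(d+m)e^{-2(\ell+L)}=O(1/\log n)$. Both choices of $\delta$ tend to zero by (C2).

Each coordinate of $\Omega(\hat\nu-\nu)_T$ is centered normal with variance at most $C/n$. So the third bound in (5) fails with probability at most $2de^{-\ell}=2/\log n$. This proves 1).

By (14), each coordinate of $Au$ has second moment at most $C\|u\|_2^2/n$. Each coordinate of $(W-I)\sigma$, $(\hat\nu-\nu)_T$ and $\eta$ has second moment at most $C/n$. Summing over the $d$ coordinates and applying Markov's inequality proves 2). $\square$

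**Lemma 2.** *There is a constant $c>0$ such that, as $D\to\infty$ and $z\to0$ jointly,*
$$\Psi(D,z)=\{c+o(1)\}D^{-1}e^{-D^2/8}\cosh\{(Dz-\alpha)/2\}.$$
*If $D\to\infty$ and $z\to0$ in probability, the same holds with $o_p(1)$.*

**Proof of Lemma 2:** Mills' ratio $\Phi(-x)\sim\phi(x)/x$, as $x\to\infty$, gives
$$\Phi(-D/2\pm z)\sim2D^{-1}\phi(D/2)e^{\pm Dz/2}.$$
The formula now follows from
$$\pi_1e^{Dz/2}+\pi_2e^{-Dz/2}=2(\pi_1\pi_2)^{1/2}\cosh\{(Dz-\alpha)/2\}.$$
The relative error is a fixed function of $(1/D,z)$ that tends to zero at the origin, which gives the version in probability. $\square$

## References

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *The Annals of Statistics*, 36:199–227.

Bodnar, T. and Okhrin, Y. (2008). Properties of the singular, inverse and generalized inverse partitioned Wishart distributions. *Journal of Multivariate Analysis*, 99:2389–2405.

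Gaynanova, I. and Kolar, M. (2015). Optimal variable selection in multi-group sparse discriminant analysis. *Electronic Journal of Statistics*, 9:2007–2034. arXiv:1411.6311.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. *IEEE Transactions on Information Theory*, 61:1063–1083. arXiv:1306.6557.

Mai, Q., Zou, H., and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika*, 99:29–42.

Shao, J., Wang, Y., Deng, X., and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *The Annals of Statistics*, 39:1241–1265.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202.

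Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Xue, K., Yang, J., and Yao, F. (2024). Optimal linear discriminant analysis for high-dimensional functional data (with supplementary material). *Journal of the American Statistical Association*, 119:1055–1064.
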